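# The Sharp Restricted Isometry Threshold for Stable Recovery from Highly Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a nearly sparse signal $x$ and a nearly sparse corruption $f$ from $b=Ax+f+e$ by minimizing $\|x\|_1+\lambda\|f\|_1$. Li, Chen and Li proved stable recovery by the extended Dantzig selector when the generalized restricted isometry constant of $[A,I]$ satisfies $\delta_{2s,2t}<1/3$, for their best choice of $\lambda$. Results for arbitrary two-block matrices reach $1/\sqrt3$, and cannot go further. Using the fact that the second block is the identity, we prove that $\delta_{2s,2t}<0.6278\ldots$ suffices for $\lambda=0.7327\ldots\sqrt{s/t}$, and that no choice of $\lambda$ allows a larger constant. More generally, we determine the sharp threshold as a function of $\lambda\sqrt{t/s}$, for both the extended Dantzig selector and the extended Lasso.

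**Index Terms**—Corrupted compressed sensing, sharp restricted isometry condition, balance parameter, Dantzig selector, Lasso.

## I. INTRODUCTION

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ given few measurements $b=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is a small noise. For $\ell_1$ minimization the role of the restricted isometry property (RIP) is settled. Cai and Zhang [2] proved that $\delta_{2s}<1/\sqrt2$ suffices, and the examples of Davies and Gribonval [3] exclude every larger constant.

When some measurements are grossly wrong, the appropriate model is
$$b=A\tilde x+\tilde f+e,\tag{1}$$
where $\tilde f$ is nearly $t$-sparse but may be arbitrarily large [7]. Write $\Phi=[A,I]$ and $J(x,f)=\|x\|_1+\lambda\|f\|_1$ with $\lambda>0$. Li, Chen and Li [5] introduced the extended Dantzig selector
$$\min_{x,f}\ J(x,f)\quad\text{subject to}\quad\|\Phi^T(Ax+f-b)\|_\infty\le\eta.\tag{2}$$
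They also analyzed the extended Lasso of Nguyen and Tran [8],
$$\min_{x,f}\ J(x,f)+\frac1{2\rho}\|Ax+f-b\|_2^2.\tag{3}$$

The known conditions depend on $\lambda$ through
$$\kappa=\lambda\sqrt{t/s},\qquad K=\max\{\kappa,1/\kappa\}.$$
The main theorem of [5] requires $\delta_{2s,2t}<1/(1+2K)$ for (2), and its companion requires $\delta_{2s,2t}<1/(12K)$ for (3). With an $\ell_2$ constraint on the residual, Adcock, Bao, Jakeman and Narayan [1, Theorem 3.7] require
$$\delta_{2s,2t}<\Big(1+\big(\tfrac1{2\sqrt2}+\sqrt{1+K^2}\big)^2\Big)^{-1/2}.$$

The problem is also a case of sparsity in two levels. In that setting, for $\kappa=1$, Traonmilin and Gribonval [9] obtained the constant $1/2$, and Traonmilin, Gribonval and Vaiter [10, Theorem 8] raised it to $1/\sqrt3$. To our knowledge this is the largest published constant for any $\lambda$. See also [6] for general dictionaries and [11] for oracle inequalities.

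The four bounds just quoted for the constrained programs treat the two blocks of $\Phi$ alike. We show that the identity block changes the answer. Our contributions are the following.

1. We prove stable recovery under $\delta_{2s,2t}<0.6278\ldots$ for all $s,t$. This constant is optimal, and it is attained at $\kappa=0.7327\ldots$ rather than at the customary $\kappa=1$.
2. For every $\kappa<1$, our threshold is strictly larger than any threshold valid for arbitrary two-block matrices. The main new tool is Lemma 4.
3. For every $\kappa>0$ we construct matching counterexamples of the form $[A,I]$. In particular, the identity block gives no gain when $\kappa\ge1$.

Section II contains definitions and lemmas. Sections III and IV treat (2) and (3), and Section V concludes. The main proofs are in the appendices.

Throughout, $s,t\ge1$, $n\ge2s$ and $m\ge2t$. We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $u_S$ for the restriction of $u$ to $S$. The vector $u_{\max(k)}$ keeps $k$ entries of $u$ of largest magnitude, and $u_{-\max(k)}=u-u_{\max(k)}$. All random vectors take finitely many values.

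## II. DEFINITIONS AND SUPPORTING LEMMAS

**Definition 1** ([7]). A pair $(u,g)\in\mathbb R^n\times\mathbb R^m$ is $(k,l)$-sparse if $\|u\|_0\le k$ and $\|g\|_0\le l$. The constant $\delta_{k,l}$ is the least $\delta$ such that $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $(k,l)$-sparse $v$.

**Definition 2.** For a vector $u$ and a pair $w=(z,h)$, let
$$D_k(u)=\frac{\|u_{-\max(k)}\|_1-\|u_{\max(k)}\|_1}{\sqrt k},\qquad D(w)=D_s(z)+\kappa D_t(h).$$

**Definition 3.** For $0<\delta<1/\sqrt2$, let
$$\kappa_-(\delta)=\frac{\delta}{\sqrt2(1-\delta^2)},\qquad
\kappa_+(\delta)=\begin{cases}\sqrt2(1-\delta)/\delta,&\delta\le1/2,\\ \sqrt{1-2\delta^2}/\delta,&\delta\ge1/2.\end{cases}$$
The first function increases and the second decreases. They meet at $\delta_0=0.6278\ldots$, with common value $\kappa_0=0.7327\ldots$. Here $\delta_0^2<2/5$ is the real root of $4d^3-9d^2+8d-2=0$. The inequalities $\kappa_-(\delta)<\kappa<\kappa_+(\delta)$ are equivalent to $\delta<\delta^*(\kappa)$, where
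$$\delta^*(\kappa)=\begin{cases}\dfrac{2\sqrt2\,\kappa}{1+\sqrt{1+8\kappa^2}},&0<\kappa\le\kappa_0,\\[2ex] \dfrac1{\sqrt{2+\kappa^2}},&\kappa_0\le\kappa\le\sqrt2,\\[2ex] \dfrac{\sqrt2}{\sqrt2+\kappa},&\kappa\ge\sqrt2.\end{cases}\tag{4}$$

### A. Auxiliary Lemmas

The first lemma is the sparse representation of a polytope.

**Lemma 1** ([2, Lemma 1.1]). *Let $j$ be a positive integer. If $\|v\|_\infty\le a$ and $\|v\|_1\le ja$, then $v=\mathbb E\zeta$ for a random $j$-sparse vector $\zeta$ with $\operatorname{supp}\zeta\subseteq\operatorname{supp}v$ and $\|\zeta\|_\infty\le a$.*

The next splitting also follows [2].

**Lemma 2.** *Let $\ell=\|u_{-\max(k)}\|_1/\sqrt k$. Let $u_0$ consist of $u_{\max(k)}$ and all other entries of $u$ of magnitude greater than $\ell/\sqrt k$, and put $p=\|u_0\|$. There is a random vector $\zeta$, with support disjoint from that of $u_0$, such that*
$$u=u_0+\mathbb E\zeta,\qquad\|u_0+\zeta\|_0\le2k,\qquad\|\zeta\|\le\ell.$$
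*Moreover $\ell-p\le D_k(u)$, and $u_0=u_{\max(k)}$ if $D_k(u)>0$.*

*Proof:* If $\ell=0$, take $\zeta=0$. Otherwise the number $i$ of additional entries is less than $k$, and $\|u-u_0\|_1\le(k-i)\ell/\sqrt k$. Apply Lemma 1 with $j=k-i$ and $a=\ell/\sqrt k$. The last two claims follow from $\|u_{\max(k)}\|_1\le\sqrt k\,p$ and $\|u_{-\max(k)}\|_\infty\le\|u_{\max(k)}\|_1/k$. ∎

We use the usual cone inequality, as in [5, Lemma 3]. From now on,
$$\alpha=\frac{\|\tilde x_{-\max(s)}\|_1}{\sqrt s}+\frac{\|\tilde f_{-\max(t)}\|_1}{\sqrt t},\qquad\bar\kappa=\max\{1,\kappa\}.$$

**Lemma 3.** *For any $(\hat x,\hat f)$, the pair $w=(z,h)=(\hat x-\tilde x,\hat f-\tilde f)$ satisfies*
$$D(w)\le\frac{J(\hat x,\hat f)-J(\tilde x,\tilde f)}{\sqrt s}+2\bar\kappa\alpha.$$

*Proof:* If $S$ indexes the $s$ largest entries of $\tilde x$, then
$$\|\hat x\|_1-\|\tilde x\|_1+2\|\tilde x_{S^c}\|_1\ge\|z_{S^c}\|_1-\|z_S\|_1\ge\sqrt s\,D_s(z).$$
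Add $\lambda$ times the corresponding inequality for $\tilde f$. ∎

### B. Lemmas for the Identity Block

The following lemma shows that if $z$ is concentrated, then $Az$ must have substantial energy outside every set of $2t$ coordinates.

**Lemma 4.** *Let $0<\delta<1$, $\delta_{2s,2t}\le\delta$ and $|T|\le2t$. Every $2s$-sparse $u$ satisfies*
$$\big|\|Au\|^2-\|u\|^2\big|+\delta^{-1}\|(Au)_T\|^2\le\delta\|u\|^2.\tag{5}$$
*For any $z\in\mathbb R^n$, take $p,\ell$ from Lemma 2 with $k=s$, and put $r=\|(Az)_T\|$ and $R=\|(Az)_{T^c}\|$. Then*
$$r^2\le\delta^2(p^2+\ell^2),\tag{6}$$
*and for every $0<\tau\le1$,*
$$\frac{R^2}{2\tau}\ge\frac{(1-\delta^2)p^2}{\delta+2\tau+\delta\tau^2}+\frac{(1-\delta^2)r^2}{\delta(1+2\delta\tau+\tau^2)}-\delta\ell^2.\tag{7}$$

*Proof:* Since the second block is the identity,
$$\|Au+g\|^2-\|u\|^2-\|g\|^2=\|Au\|^2-\|u\|^2+2\langle Au,g\rangle.\tag{8}$$
Applying the RIP with $g=\pm(Au)_T/\delta$ gives (5). In particular $\|(Au)_T\|\le\delta\|u\|$. Taking $u=z_0+\zeta$ and averaging gives (6).

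Define the quadratic forms $Q_\pm(u)=\|Au\|^2\pm\delta^{-1}\|(Au)_T\|^2$. By (5), every $2s$-sparse $u$ satisfies
$$Q_-(u)\ge(1-\delta)\|u\|^2,\qquad Q_+(u)\le(1+\delta)\|u\|^2.$$
Put
$$N=\delta+2\tau+\delta\tau^2,\quad\gamma=\frac{1+\delta\tau}N,\quad c_1=1+\gamma(1-\tau),\quad c_2=1-\gamma(1+\tau).$$
Then
$$(1-\delta)c_1^2-(1+\delta)c_2^2=-2\delta+4\gamma(1+\delta\tau)-2\gamma^2N=\frac{2(1-\delta^2)}N,$$
and hence
$$\mathbb E\big[Q_-(c_1z_0+\zeta)-Q_+(c_2z_0+\zeta)\big]\ge\frac{2(1-\delta^2)}Np^2-2\delta\ell^2.$$
Replacing $\zeta$ by its mean increases the left side by $\mathbb E(Q_+-Q_-)(\zeta-\mathbb E\zeta)\ge0$. Thus $U=A(c_1z_0+\mathbb E\zeta)$ and $V=A(c_2z_0+\mathbb E\zeta)$ satisfy
$$\sum_{i\notin T}(U_i^2-V_i^2)-\frac1\delta\sum_{i\in T}\big[(1-\delta)U_i^2+(1+\delta)V_i^2\big]\ge\frac{2(1-\delta^2)}Np^2-2\delta\ell^2.\tag{9}$$

By construction, $(1+\tau)U+(1-\tau)V=2Az$. Therefore
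$$4\tau(U_i^2-V_i^2)=4(Az)_i^2-\big((1-\tau)U_i+(1+\tau)V_i\big)^2\le4(Az)_i^2.$$
By the Cauchy–Schwarz inequality,
$$4(Az)_i^2\le\frac{2(1+2\delta\tau+\tau^2)}{1-\delta^2}\big[(1-\delta)U_i^2+(1+\delta)V_i^2\big].$$
In (9), use the first bound off $T$ and the second on $T$. This gives (7). ∎

The last lemma converts this energy bound into a bound on $D_t$.

**Lemma 5.** *Let $r=\|h_{\max(2t)}\|$ and $R=\|h_{-\max(2t)}\|$. For every $\mu\ge1/2$,*
$$R^2\le\mu r^2+\frac{D_t(h)^2}{8\mu}.$$

*Proof:* Let $c$ be the $2t$-th largest magnitude in $h$, and let $T_0$ index the $t$ largest entries. Then
$$R^2\le c\|h_{-\max(2t)}\|_1\le c\sqrt t\,D_t(h)+\sum_{i\in T_0}c(|h_i|-c).$$
Each summand is at most $\mu(h_i^2-c^2)$, so the sum is at most $\mu(r^2-2tc^2)$. Finally, $c\sqrt t\,D_t(h)-2\mu tc^2\le D_t(h)^2/(8\mu)$. ∎

## III. SHARP RECOVERY VIA THE EXTENDED DANTZIG SELECTOR

Set
$$\bar\delta=\begin{cases}\delta^*(\kappa),&\text{if }\kappa\le\sqrt2\text{ or }s>2+\kappa/\sqrt2,\\(2+\kappa^2)^{-1/2},&\text{otherwise,}\end{cases}\qquad\Gamma=\frac{10+2/\kappa}{\bar\delta-\delta_{2s,2t}}.$$

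**Theorem 1.** *Suppose that $\Phi=[A,I]$ satisfies $\delta_{2s,2t}<\bar\delta$. Let $b$ be given by (1), with arbitrary $\tilde x,\tilde f$ and $\|\Phi^Te\|_\infty\le\eta$. Then every solution $(\hat x,\hat f)$ of (2) satisfies*
$$\sqrt{\|\hat x-\tilde x\|^2+\|\hat f-\tilde f\|^2}\le\Gamma\big(2\sqrt{2(s+t)}\,\eta+4\alpha\big).$$

*Proof:* See Appendices A and B.

The threshold is sharp in the same sense as in [2].

**Theorem 2.** *Fix $\kappa>0$ and $\epsilon>0$. For all sufficiently large $s,t$, with $\lambda=\kappa\sqrt{s/t}$, there are a matrix $A\in\mathbb R^{m\times n}$ with $m<n$ and an $(s,t)$-sparse pair $(\tilde x,\tilde f)$ such that $\delta_{2s,2t}<\delta^*(\kappa)+\epsilon$ and*
$$\min\{J(x,f):Ax+f=A\tilde x+\tilde f\}<J(\tilde x,\tilde f).$$
*Thus (2) fails even when $e=0$ and $\eta=0$.*

*Proof:* See Appendix C.

Since $\delta^*$ has its unique maximum at $\kappa_0$, we obtain the best balance parameter.

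**Corollary 1.** *For all $s,t$, program (2) with $\lambda=\kappa_0\sqrt{s/t}$ recovers stably whenever $\delta_{2s,2t}<\delta_0=0.6278\ldots$. No choice of $\kappa$ admits a larger constant valid for all $s,t$, and every other choice requires a smaller one.*

The identity block also allows a lower order in the corruption.

**Corollary 2.** *For the same $\lambda$, the condition $\delta_{2s,t}<\delta_0/\sqrt2=0.4439\ldots$ suffices.*

*Proof:* Let $(u,g)$ be $(2s,2t)$-sparse. Then $|\langle Au,g\rangle|\le\sqrt2\|(Au)_{\max(t)}\|\|g\|$. Compare (8) with its value at a $t$-sparse vector of norm $\|g\|$ parallel to $(Au)_{\max(t)}$, signed so that the inner product has the sign of $\|Au\|^2-\|u\|^2$. This gives $\delta_{2s,2t}\le\sqrt2\,\delta_{2s,t}$. ∎

**Remark 1.** For $\kappa<1$, Theorem 1 is false for arbitrary two-block matrices. To see this, apply Theorem 2 with $(t,s,1/\kappa)$ in place of $(s,t,\kappa)$ and exchange the blocks. Together with Theorem 2 itself, this shows that no threshold for arbitrary two-block matrices exceeds $\delta^*(K)\le1/\sqrt3$. On the other hand, $\kappa_-(\delta)\kappa_+(\delta)<1$ for all $\delta$, so $\delta^*(\kappa)>\delta^*(1/\kappa)$ whenever $\kappa<1$.

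**Remark 2.** We always have $\bar\delta\ge(2+K^2)^{-1/2}$. Hence our hypothesis is strictly weaker than those of [1] and [5] for all $\lambda,s,t$. Some rounded values follow.

| $\kappa$ | $1/4$ | $1/2$ | $\kappa_0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Li, Chen and Li [5] | 0.111 | 0.200 | 0.268 | 0.333 | 0.200 |
| Adcock et al. [1] | 0.218 | 0.360 | 0.439 | 0.492 | 0.360 |
| Upper limit for arbitrary blocks | 0.261 | 0.414 | 0.509 | 0.577 | 0.414 |
| Sharp threshold for $[A,I]$ | **0.318** | **0.518** | **0.628** | 0.577 | 0.414 |

## IV. SHARP RECOVERY VIA THE EXTENDED LASSO

The same threshold governs (3), provided that $\rho$ is a large enough multiple of the noise level.

**Theorem 3.** *Suppose that $\delta_{2s,2t}<\bar\delta$, and put $\theta=1/(12\Gamma)$. Let $b$ be given by (1), with $\|A^Te\|_\infty\le\theta\rho$ and $\|e\|_\infty\le\theta\lambda\rho$. Then every solution of (3) satisfies*
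$$\sqrt{\|\hat x-\tilde x\|^2+\|\hat f-\tilde f\|^2}\le\Gamma\big(3\rho\sqrt{s+\lambda^2t}+9\alpha\big).$$

*Proof:* See Appendix B.

**Remark 3.** Take an example from Theorem 2 with $e=0$. For every $\rho>0$, the value of $J$ at a solution of (3) is at most the minimum displayed there. The error therefore does not tend to zero with $\rho$, so $\delta^*$ is sharp for (3) too.

**Remark 4.** The Lasso result of [5] needs at least $\delta_{2s,2t}<1/12$, but it permits a fixed ratio between $\rho$ and the noise level. Our ratio grows near the threshold. R. Y. Zhang [13] uses a calibration of this kind to reach the sharp threshold for the Lasso without corruptions.

## V. CONCLUSIONS AND DISCUSSION

The curve (4) is the sharp RIP threshold for corrupted compressed sensing by (2) and (3). It is not symmetric under $\kappa\mapsto1/\kappa$, and its maximum $0.6278\ldots$ exceeds what is possible for arbitrary two-block matrices.

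Two points remain open. First, sharpness is proved for large $s,t$, and for $\kappa>\sqrt2$ we reach (4) only when $s>2+\kappa/\sqrt2$. We do not determine the exact threshold for each fixed small pair $(s,t)$. Second, $\Gamma$ is not optimized, and earlier error constants may be smaller where their hypotheses hold.

## APPENDIX A: THE NULL SPACE PROPERTY

**Proposition 1.** *If $\delta_{2s,2t}<\bar\delta$, then $D(w)>0$ for every nonzero $w=(z,h)$ with $Az+h=0$.*

*Proof:* Choose $\delta\in(\delta_{2s,2t},\bar\delta)$ and put $d=\delta^2<2/5$. Then $\kappa>\kappa_-(\delta)$. By taking $\delta$ close to $\bar\delta$, we may also assume one of the following:
$$\kappa<\sqrt{1-2d}/\delta;\tag{10}$$
$$\delta<1/2,\qquad s\ge1+1/\delta,\qquad\kappa<\sqrt2(1-\delta)/\delta.\tag{11}$$
Apply Lemma 2 to $z$ with $k=s$ and to $h$ with $k=t$. Denote the results by $(z_0,\zeta,p,\ell)$ and $(h_0,\zeta',q,\ell')$. Write $D_x=D_s(z)$ and $D_f=D_t(h)$.

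**Step 1: a basic inequality.** This step is the argument of [2] applied to two blocks; compare [9], [10]. Let $M=\Phi^T\Phi-I$, so that $Mw=-w$. If $X,Y$ lie on a common $(2s,2t)$-sparse support, then
$$2|\langle Y,MX\rangle|\le2\delta\|X\|\|Y\|\le d\|X\|^2+\|Y\|^2.$$
For random such pairs with $\mathbb EX=w$, this gives
$$2\langle\mathbb EY,w\rangle\le d\,\mathbb E\|X\|^2+\mathbb E\|Y\|^2+2\,\mathbb E\langle Y-\mathbb EY,MX\rangle.\tag{12}$$
Put $F_x=(1-d)p^2-d\ell^2$ and $F_f=(1-d)q^2-d\ell'^2$. Taking $X=(z_0+\zeta,h_0+\zeta')$ and $Y=(z_0,h_0)$ yields
$$F_x+F_f\le0.\tag{13}$$
Using $\ell\le p+(D_x)_+$ and minimizing over $p$, we find
$$F_x\ge-\frac{d(1-d)}{1-2d}(D_x)_+^2.\tag{14}$$
If $D_x\le0$, then $0\le-D_x\le p-\ell$, and
$$F_x\ge(1-2d)p^2,\qquad F_x\ge(1-d)(p-\ell)^2\ge(1-d)D_x^2.\tag{15}$$
The analogues of (14) and (15) hold for $F_f$.

If $D_x,D_f\le0$, then (13) and (15) force $w=0$. If both are positive, there is nothing to prove. Two cases remain.

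**Step 2: the case $D_x\le0<D_f$.** Here we use the identity block. Since $z\ne0$, we may normalize $p=1$. Then $0\le\ell\le1$ and $-D_x\le1-\ell$. Put
$$W=\kappa_-(\delta)^2D_f^2=\frac{dD_f^2}{2(1-d)^2}.$$
It suffices to prove $W\ge(1-\ell)^2$, since then $-D_x\le\kappa_-(\delta)D_f<\kappa D_f$. Apply Lemma 4 with $T$ indexing the $2t$ largest entries of $h=-Az$. We derive three lower bounds on $W$.

First, (7) with $\tau=1$ reads
$$R^2\ge1-\delta+\frac{1-\delta}\delta r^2-2\delta\ell^2.$$
Lemma 5 with $\mu=(1-d)/(2d)$, followed by (6), gives
$$\frac{1-d}2W\ge1-\delta-2\delta\ell^2-\frac{(1-\delta)^2}{2d}r^2\ge\frac{1-d}2-\frac{(1+\delta)^2}2\ell^2.$$
Thus
$$W\ge g_1(\ell):=1-\frac{1+\delta}{1-\delta}\ell^2.$$

Second, (7) with $\tau=\delta$ reads
$$R^2\ge\frac{2(1-d)}{3+d}+\frac{2(1-d)}{1+3d}r^2-2d\ell^2.$$
Since $d<2/5$, the constant term exceeds $1/3$ and the coefficient of $r^2$ exceeds $1/2$. Taking that coefficient as $\mu$ in Lemma 5 gives
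$$\frac{(1-d)(1+3d)}{8d}W\ge\frac13-2d\ell^2.$$
As $(1-d)(1+3d)\le4/3$, we obtain
$$W\ge g_2(\ell):=2d-12d^2\ell^2.$$

Third, (13) and the analogue of (14) for $F_f$ give
$$W\ge g_3(\ell):=\frac{(1-2d)(1-d-d\ell^2)}{2(1-d)^3}.$$

Let $\ell_1=1-\delta$ and $\ell_2=1-\delta/\sqrt2$. We use $g_1,g_2,g_3$ on $[0,\ell_1]$, $[\ell_1,\ell_2]$, $[\ell_2,1]$, respectively. Each function $g_i(\ell)-(1-\ell)^2$ is concave, so only the endpoints need checking. At $0,\ell_1,\ell_2,1$, the target $(1-\ell)^2$ equals $1,d,d/2,0$.

The inequality $a(1-a)\le1/4$ gives $d\ell_1^2\le1/16$ and $d\ell_2^2\le1/8$. Hence
$$g_1(0)=1,\quad g_1(\ell_1)=d,\quad g_2(\ell_1)\ge\frac{5d}4,\quad g_2(\ell_2)\ge\frac d2,\quad g_3(1)\ge0.$$
Finally, using $d<2/5$,
$$g_3(\ell_2)\ge\frac1{2(1-d)}\cdot\frac{1-2d}{1-d}\cdot\frac{7/8-d}{1-d}\ge\frac1{2(1-d)}\cdot\frac13\cdot\frac34\ge\frac d2.$$
This completes Step 2.

**Step 3: the case $D_f\le0<D_x$.** This step does not use the identity block. From (13)–(15),
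$$\frac{\sqrt{1-2d}}\delta|D_f|\le D_x.$$
This finishes the proof under (10), and in particular for all $\kappa\le\sqrt2$.

Now assume (11). Here $z_0=z_{\max(s)}$. Normalize $p=1$ and put $\omega=(\ell-1)_+\le D_x$. We claim that
$$F_f\le\beta\omega^2,\qquad\beta=\frac{d(1+\delta)}{2(1-\delta)}.\tag{16}$$
Together with $F_f\ge(1-d)D_f^2$, the claim gives $\sqrt2(1-\delta)|D_f|/\delta\le D_x$, and hence $D(w)>0$. We prove (16) in three ranges.

*(a) $\delta\ell\le1+\delta$.* The function $\psi(a)=(1-2d)a^2-2d\omega a-d\omega^2$ increases for $a\ge d\omega/(1-2d)$. Since $d\omega/(1-2d)\le\delta\omega\le1$,
$$F_x\ge\psi(1)\ge\psi(\delta\omega)=-2\delta^3(1+\delta)\omega^2\ge-\beta\omega^2.$$
Now use (13).

In the other two ranges $\ell>3$, and we average over subsets of the largest entries, an idea used by Zhang and Li [12]. Given $\phi\in(0,1)$, choose a random integer $j\in\{\lfloor\phi s\rfloor,\lceil\phi s\rceil\}$ with mean $\phi s$. Given $j$, choose independently:

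- a uniformly random $j$-element subset $\Omega$ of $\operatorname{supp}z_0$;
- a $(2s-j)$-sparse vector $\zeta_j$, supported off $\operatorname{supp}z_0$, with mean $z-z_0$ and $\|\zeta_j\|^2\le\ell^2/(2-j/s)$.

Lemma 1 provides $\zeta_j$, because $\|z-z_0\|_\infty\le1/\sqrt s\le\ell\sqrt s/(2s-j)$. Take $\zeta'$ independent of all these choices. With $c_j=(2-j/s)/(2-\phi)$,
$$\mathbb E[c_j\zeta_j]=z-z_0,\qquad\mathbb E\|c_j\zeta_j\|^2\le\frac{\ell^2}{2-\phi}.$$

*(b) $1+\delta<\delta\ell\le2+\delta$.* Set
$$\phi=2-\frac{\delta\ell}{1+\delta},\qquad y=(1+\delta)\phi-\delta,\qquad a_j=1+\frac{1+\delta}\delta\Big(\frac js-\phi\Big).$$
We have $\phi\ge\delta/(1+\delta)\ge1/s$. Thus $j\ge1$, $y\ge0$ and $a_j\ge0$. Also $\mathbb Ea_j=1$ and $\delta a_j+y=(1+\delta)j/s$.

Let $\xi=(s/j)(z_0)_\Omega$. Given $j$, it has mean $z_0$, and $\|\xi\|^2$ has mean $s/j$. Apply (12) to
$$X=(a_j\xi+c_j\zeta_j,\ h_0+\zeta'),\qquad Y=(y\xi,\ h_0).$$
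By conditional independence and the RIP,
$$\mathbb E\langle Y-\mathbb EY,MX\rangle=y\,\mathbb E\big[a_j\langle\xi-z_0,(A^TA-I)(\xi-z_0)\rangle\big]\le\delta y\,\mathbb E\big[a_j(s/j-1)\big].$$
Consequently,
$$\begin{aligned}F_f&\le\mathbb E\Big[\frac sj(\delta a_j+y)^2\Big]-2(1+\delta)y+\frac{d\ell^2}{2-\phi}\\&=(1+\delta)^2\phi-2(1+\delta)y+(1+\delta)\delta\ell\\&=2(1+\delta)\big(\delta\omega-(1-\delta)\big)\le\beta\omega^2.\end{aligned}$$
The last inequality is equivalent to $(\delta\omega-2(1-\delta))^2\ge0$.

*(c) $\delta\ell>2+\delta$.* Set $\phi=2/(1+\ell)$, and apply (12) to
$$X=\big(\phi^{-1}(z_0)_\Omega+c_j\zeta_j,\ h_0+\zeta'\big),\qquad Y=(0,h_0).$$
Since $\delta\omega>2$,
$$F_f\le d\Big(\frac1\phi+\frac{\ell^2}{2-\phi}\Big)=\frac d2(\omega+2)^2\le\frac d2(1+\delta)^2\omega^2\le\beta\omega^2.$$
This proves (16) and the proposition. ∎

## APPENDIX B: PROOFS OF THEOREMS 1 AND 3

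We derive stability from Proposition 1 by a rank-one change of $A$, which leaves the identity block intact. For $w=(z,h)$, let
$$\nu(w)=\max\{\langle\Phi w,\Phi v\rangle:\|v\|=1,\ v\text{ is }(2s,2t)\text{-sparse}\},\qquad\varepsilon(w)=D(w)_+/\bar\kappa.$$

**Proposition 2.** *If $\delta_{2s,2t}<\bar\delta$, then $\|w\|\le\Gamma(\nu(w)+2\varepsilon(w))$ for every $w$.*

*Proof:* Write $\delta=\delta_{2s,2t}$, $\Delta=\bar\delta-\delta$, $\nu=\nu(w)$ and $y=\Phi w$. Suppose first that $D(w)\le0$.

Let $\|u\|_{(k)}$ be the infimum of $\sum_i\|u_i\|$ over all decompositions of $u$ into $k$-sparse vectors $u_i$. This is the $k$-support norm, used for RIP analysis in [9], and it dominates $\|u\|$. Put $Z=\|z\|_{(2s)}$ and $H=\|h\|_{(2t)}$. Summing over decompositions and using (5), we get
$$\|Az\|\le\sqrt{1+\delta}\,Z,\quad|\langle y,Az\rangle|\le\nu Z,\quad|\langle y,h\rangle|\le\nu H,\quad\|h_{\max(2t)}\|\le\nu+\delta Z.$$
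Also $D_t(h)\le-D_s(z)/\kappa\le Z/\kappa$. Lemma 2 therefore gives
$$H\le\sqrt2\|h_{\max(2t)}\|+D_t(h)_+\le\sqrt2\,\nu+(1+1/\kappa)Z.$$
It follows that
$$\|y\|^2\le\nu(Z+H)\le(3+1/\kappa)\,\nu\max\{Z,2\nu\}.\tag{17}$$

Let $B=(5+1/\kappa)\nu/\Delta\ge2\nu$, and suppose that $Z>B$. By duality there is $g$ with $\langle g,z\rangle=1$ and $|\langle g,u\rangle|\le\|u\|_{(2s)}/Z$ for all $u$. The matrix $\Phi'=[A-yg^T,I]$ annihilates $w$. For every $(2s,2t)$-sparse unit vector $v$, (17) gives
$$\big|\|\Phi'v\|^2-\|\Phi v\|^2\big|\le\frac{2\nu}Z+\frac{\|y\|^2}{Z^2}\le\frac{(5+1/\kappa)\nu}Z<\Delta.$$
So $\Phi'$ has RIP constant below $\bar\delta$, which contradicts Proposition 1. Hence $Z\le B$. Using (17) again,
$$\|h\|^2=\|y-Az\|^2\le(5+1/\kappa)\nu B+(1+\delta)B^2=(1+\bar\delta)B^2.$$
Therefore $\|w\|\le2B=\Gamma\nu$.

Now suppose that $\varepsilon=\varepsilon(w)>0$. If $\kappa\le1$, increase the magnitudes of the $s$ largest entries of $z$ by $\varepsilon/\sqrt s$. If $\kappa>1$, increase those of the $t$ largest entries of $h$ by $\varepsilon/\sqrt t$. The resulting pair $w'$ satisfies
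$$D(w')=0,\qquad\|w'-w\|=\varepsilon,\qquad\nu(w')\le\nu+(1+\delta)\varepsilon.$$
The first part gives $\|w\|\le\Gamma\nu+(1+(1+\delta)\Gamma)\varepsilon$. Since $(1-\delta)\Gamma\ge1$, the claim follows. ∎

*Proof of Theorem 1:* Let $w=(\hat x-\tilde x,\hat f-\tilde f)$. The pair $(\tilde x,\tilde f)$ is feasible, so Lemma 3 gives $\varepsilon(w)\le2\alpha$. Also $\|\Phi^T\Phi w\|_\infty\le2\eta$, so $\nu(w)\le2\sqrt{2(s+t)}\,\eta$. Apply Proposition 2. ∎

*Proof of Theorem 3:* Define $w$ in the same way. The optimality conditions for (3) give
$$\|A^T(\Phi w-e)\|_\infty\le\rho,\qquad\|\Phi w-e\|_\infty\le\lambda\rho.$$
Since $\theta\le1/120$,
$$\nu(w)\le(1+\theta)\rho\sqrt{2(s+\lambda^2t)}\le\tfrac32\rho\sqrt{s+\lambda^2t}.$$
Comparing objective values gives
$$J(\hat x,\hat f)-J(\tilde x,\tilde f)\le\langle e,\Phi w\rangle/\rho\le\theta J(w).$$
Moreover $J(w)/\sqrt s\le D(w)+2\sqrt2\,\bar\kappa\|w\|$. Lemma 3 now yields
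$$(1-\theta)\varepsilon(w)\le2\alpha+2\sqrt2\,\theta\|w\|.$$
By the choice of $\theta$, this implies $2\Gamma\varepsilon(w)\le\frac92\Gamma\alpha+\frac12\|w\|$. Substitute into Proposition 2 and rearrange. ∎

## APPENDIX C: PROOF OF THEOREM 2

It suffices to find a matrix with the required RIP constant and a null vector $w=(z,h)$ with $D(w)<0$. Indeed, take $(\tilde x,\tilde f)=(z_{\max(s)},h_{\max(t)})$. Then $(\tilde x,\tilde f)-w$ gives the same data, and its objective is $J(\tilde x,\tilde f)+\sqrt s\,D(w)$.

We may assume $\delta^*(\kappa)+\epsilon<1/\sqrt2$. The requirement $m<n$ is arranged at the end.

**Case 1: $\kappa\le\kappa_0$.** For large $t$ there is an integer $N$ such that
$$\delta=\sqrt{2t/N}\in(\delta^*(\kappa),\delta^*(\kappa)+\epsilon).$$
Let $z\in\mathbb R^{2s}$ have $s$ entries equal to $1/\sqrt s$ and the rest zero. Choose an orthogonal matrix $O$ that maps $z$ to the first coordinate vector. Form $A$ by stacking $N$ copies of $O/\sqrt N$.

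Then $A^TA=I$, and any $2t$ rows of $A$ have Frobenius norm $\delta$. By (8), $\delta_{2s,2t}\le\delta$. The vector $h=-Az$ has $N$ nonzero entries, all of magnitude $1/\sqrt N$. Hence
$$D(w)=-1+\kappa\frac{N-2t}{\sqrt{Nt}}=-1+\frac\kappa{\kappa_-(\delta)}<0.$$

**Case 2: $\kappa>\kappa_0$.** For large $s$ there is an integer $j$ such that $\delta=s/j\in(\delta^*(\kappa),\delta^*(\kappa)+\epsilon)$. Then $\kappa_+(\delta)<\kappa$. We construct $v=(z,\sigma)\in\mathbb R^{n+1}$ with $\sigma>0$, and a symmetric matrix $P$, with these properties:

1. $0\preceq P\preceq(1+\delta)I$, $Pv=(1+\delta)v$ and $P_{n+1,n+1}=\delta$.
2. For each $S\subseteq\{1,\dots,n\}$ of size $2s$, the principal submatrix of $P$ on $S\cup\{n+1\}$ has norm at most $2\delta$.
3. $D_s(z)=\kappa_+(\delta)\sigma$.

Rank-one choices of $P$ correspond to the projection examples of [2], [3], [10]. The prescribed diagonal entry is the additional constraint imposed by the identity block.

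If $\delta\le1/2$, take
$$n=2j,\qquad z=\mathbf 1_n,\qquad\sigma=\sqrt{2s},\qquad P=\frac\delta{2s}vv^T.$$
The three properties follow because $\|v\|^2=2s(1+\delta)/\delta$, $\|v_{S\cup\{n+1\}}\|^2=4s$ and $D_s(z)=2\sqrt s(1-\delta)/\delta$.

If $\delta>1/2$, take $n=2s+j$, $\sigma=\sqrt{1-2\delta^2}$ and
$$v=\Big(\frac\delta{\sqrt s}\mathbf 1_s,\ \frac{1-\delta}{\sqrt s}\mathbf 1_{s+j},\ \sigma\Big),\qquad v'=\Big(\frac\sigma{\sqrt s}\mathbf 1_s,\ 0,\ -\delta\Big),$$
$$P=\frac\delta{1-\delta}vv^T+\frac{2\delta-1}{1-\delta}v'v'^T.$$
Here $v\perp v'$, $\|v\|^2=(1-\delta^2)/\delta$ and $\|v'\|^2=1-\delta^2$. The nonzero eigenvalues of $P$ are therefore $1+\delta$ and $(2\delta-1)(1+\delta)\le2\delta$. Direct substitution gives $P_{n+1,n+1}=\delta$ and $D_s(z)=(1-2\delta^2)/\delta$. This proves properties 1 and 3.

For property 2, write $P=CC^T$, where $C$ has two columns proportional to $v$ and $v'$. Restrict $C$ to the rows in $S\cup\{n+1\}$. Its $2\times2$ Gram matrix is affine in $i=|S\cap\{1,\dots,s\}|$. By convexity of the norm, it suffices to check $i=s$ and $i=0$.

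For $i=s$, the two restricted columns are orthogonal, and the eigenvalues are $2\delta$ and $(2\delta-1)(1+\delta)$. For $i=0$, the submatrix of $P$ acts on the span of the normalized indicator of $S$ and the last coordinate vector as
$$P_0=\begin{pmatrix}2\delta(1-\delta)&\sqrt2\,\delta\sigma\\\sqrt2\,\delta\sigma&\delta\end{pmatrix},$$
and it vanishes on the orthogonal complement. The matrix $2\delta I-P_0$ has positive diagonal and determinant $2\delta^2(2\delta-1)(1+\delta)>0$. Property 2 follows.

We now build $A$. By property 1,
$$(1+\delta)I-P=\begin{pmatrix}G&a\\a^T&1\end{pmatrix}$$
is positive semidefinite and annihilates $v$. Thus $G-aa^T\succeq0$, $a^Tz=-\sigma$ and $(G-aa^T)z=0$. Let $A$ consist of $t$ rows equal to $a^T/\sqrt t$, followed by $L$ copies of $(G-aa^T)^{1/2}/\sqrt L$.

Then $A^TA=G$, and $h=-Az$ has exactly $t$ nonzero entries, all equal to $\sigma/\sqrt t$. Property 3 gives
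$$D(w)=(\kappa_+(\delta)-\kappa)\sigma<0.$$
For a $(2s,2t)$-sparse unit vector $(u,g)$, put $c=t^{-1/2}\sum_{i\le t}g_i$, so that $|c|\le\|g\|$. By (8), uniformly over these vectors,
$$\|Au+g\|^2-1=\begin{pmatrix}u\\c\end{pmatrix}^T(\delta I-P)\begin{pmatrix}u\\c\end{pmatrix}+O(L^{-1/2}).$$
By property 2, the first term on the right has magnitude at most $\delta$. Hence $\delta_{2s,2t}<\delta^*(\kappa)+\epsilon$ for large $L$.

**Making $m<n$.** Let $A_1$ be an $m_1\times2m_1$ matrix with independent uniform entries $\pm m_1^{-1/2}$. By Hoeffding's inequality, some realization has all inner products between distinct columns of $[A_1,I]$ of size $O(\sqrt{\log m_1/m_1})$. By Gershgorin's theorem, its $(2s,2t)$-RIP constant tends to zero as $m_1\to\infty$.

Replace $A$ by $\operatorname{diag}(A,A_1)$ and pad $z,h$ with zeros. The new RIP constant is the larger of the two constants, and $D(w)$ is unchanged. For large $m_1$ the new matrix has fewer rows than columns. ∎
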